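\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Claim}[Theorem]{Claim}

\def\eps{\epsilon}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\L{{\cal L}}
\def\F{{\cal F}}

\title{Phylogenetic forests over large alphabets\\ and intersecting families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mossel showed that $O(\log n)$ characters determine most of a phylogeny on $n$ leaves, in the form of a correct edge-disjoint forest with $\gamma n$ trees. Over an alphabet of size $q$, counting gives a lower bound of only $\log n/\log q$. We determine which of the two bounds is right for the $q$-state symmetric model, in the worst case over binary trees with edge lengths in a fixed interval $[f,g]$, $f>0$.

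The answer changes at $g_*=0.3386\ldots$, where $\theta=e^{-g_*}$ solves $2(2\theta-1)^2=\theta^3$. For small fixed $\gamma$, and uniformly in $2\le q\le\infty$, the number of characters needed is $\Theta(1+\log n/\log q)$ if $g\le g_*$ and $\Theta(\log n)$ if $g>g_*$. In particular, over an infinite alphabet, a number of characters independent of $n$ recovers all but an arbitrarily small fraction of the tree if and only if $g\le g_*$. The upper bounds are attained in polynomial time.

The lower bound comes from the Erd\H{o}s--Ko--Rado theorem. We construct trees on which the sets of characters supporting the edges of a reliable forest must essentially form an intersecting family. The same argument gives the exact value of $\gamma$ at which the requirement becomes logarithmic in two cases: when $q$ is at most a small power of $n$ (for all but countably many $g$), and when $q=\infty$ and $g\ge\log 2$.
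\end{abstract}

\section{Introduction}

The amount of data needed to reconstruct a phylogeny depends on the mutation rates. For binary trees on $n$ leaves with edge lengths between two positive constants, polynomially many characters always suffice \cite{ESSW}. In the two-state symmetric model the requirement is logarithmic below the Kesten--Stigum bound $\frac12\log2$ and polynomial above it \cite{Mossel04,DMRa,MHR}.

Mossel \cite{Mossel07} showed that the polynomial phase disappears if we settle for most of the tree. Whatever the bounds on the edge lengths, $\gamma^{-O(1)}\log n$ characters yield a forest of at most $1+\gamma n$ edge-disjoint trees, from which the true tree is obtained by adding edges. Later forest algorithms dispense with prior knowledge of the edge lengths \cite{DHJMMR}, allow very short edges \cite{DMRb}, or use ancestral sequences \cite{MHR}. All of them need at least order $\log n$ characters.

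The usual explanation of the factor $\log n$ is a counting argument. However, over an alphabet of size $q$ counting gives only $\log_q n=\log n/\log q$. It gives nothing for the random cluster model $q=\infty$, where every mutation creates a new letter. Large and infinite alphabets are used to model gene order and other rare genomic changes \cite{MS05}.

The other known lower bounds do not close this gap. For $q=\infty$ and edge lengths below $\log2$, Mossel and Steel \cite{MS04} proved that the \emph{whole} tree needs $\Theta(\log n)$ characters. But a single unresolved edge suffices for such a lower bound, while a forest may give up $\gamma n$ edges. The lower bound for forests in \cite[Appendix B]{Mossel07} loses a factor of $n$, and says nothing for constant $\gamma$. In the other direction, a constant number of characters suffices to \emph{test} a given tree when $q=\infty$ \cite{SSM}, and large alphabets extend the range of edge lengths in which $O(\log n)$ characters determine a balanced tree \cite{MRS}. This leaves the following question: can the $\log n$ in the forest theorem be replaced by $1+\log_q n$?

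We show that for the $q$-state symmetric model it can if and only if the upper bound $g$ on the edge lengths is at most
\[
g_*=0.3386\ldots .
\]
This threshold is smaller than both the Kesten--Stigum bound $0.3465\ldots$ and the percolation bound $\log2$. For $q=\infty$ and $g\le g_*$, most of the tree is recovered from a number of characters that does not depend on $n$, by an algorithm that never returns a false forest. For $q=\infty$ and $g_*<g<\log2$, recovering most of the tree is as costly in the worst case as recovering all of it, up to a constant factor.

The transition is caused by edge disjointness, and disappears if that requirement is dropped. Say that a character \emph{covers} an edge if the edge lies on a mutation-free path between two leaves. Consider an edge in each of two reconstructed pieces that share no letters. If some character covers both edges, then they cannot overlap in the true tree, since the pieces would then share a letter. If no character covers both, the data are consistent with the two pieces crossing each other there. We show that with fewer than $c\log n$ characters such crossings cannot be dismissed as unlikely. So the sets of characters covering the edges of the forest must essentially intersect pairwise. By the Erd\H{o}s--Ko--Rado theorem, an intersecting family can contain almost all of these random sets only if edges are covered with probability greater than $1/2$. The length $g_*$ is the point where this probability equals $1/2$ for a deep edge.

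The possibility of undetectable intersections between reconstructed subtrees was pointed out in \cite{DMRb}, where they arise from very short edges in a distorted metric. In our examples all edges have the same length, and the intersections are hidden by rare patterns of mutations. Our algorithm certifies quartets as in \cite{MS04} and glues local trees by the super-tree theorem of \cite{Mossel07}. Its new ingredient is a certificate of disjointness by majority.

The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:def} defines the model, states the results, and lists the earlier theorems that we use.
\item Section \ref{sec:cover} contains the percolation estimates, including the computation of $g_*$.
\item The algorithm is given in Section \ref{sec:alg}.
\item Section \ref{sec:cross} reduces lower bounds for forests to a problem on intersecting families.
\item The main theorems are deduced in Section \ref{sec:proofs}. Routine estimates, and a variant without edge disjointness, are in the appendices.
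\end{itemize}

\section{Definitions and main results}\label{sec:def}

All trees are binary, that is, their internal vertices have degree $3$. The unknown tree $T$ has a set $\L(T)$ of $n\ge4$ labeled leaves, and edge lengths satisfying
\begin{equation}\label{eq:fg}
0<f\le d(e)\le g ,
\end{equation}
where $f$ and $g$ are known constants. We write $\ell(x,y)$ for the number of edges between $x$ and $y$. For a leaf $u$, let $L(u,r)$ be the set of leaves $v$ with $\ell(u,v)\le r$. Note that $|L(u,r)|\le2^r$. When some edges of a tree are deleted, the \emph{classes} are the nonempty sets of leaves of the resulting components.

A \emph{character} of the $q$-state symmetric model is generated as follows. Each edge is independently \emph{open} with probability $e^{-d(e)}$ and \emph{closed} otherwise. Each open cluster receives an independent uniform letter from an alphabet of size $q$. When $q=\infty$ the letter is uniform in $[0,1]$, and we set $\log_qn=0$. We observe the letters at the leaves for $k$ independent characters, indexed by $[k]=\{1,\dots,k\}$. The cases $q=2,4,\infty$ are the CFN, Jukes--Cantor and random cluster models. Our algorithms only test letters for equality.

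For $L\subset\L(T)$, the tree $T|L$ is the subtree spanned by $L$ with its vertices of degree two suppressed.

\begin{Definition}
A \emph{forest of $T$} consists of a partition $L_1,\dots,L_\alpha$ of $\L(T)$ into sets spanning pairwise edge-disjoint subtrees of $T$, together with the trees $T|L_1,\dots,T|L_\alpha$. It is a \emph{$\gamma$-forest} if $\alpha\le1+\gamma n$.

Let $K(n,q,\gamma)$ be the least $k\ge1$ for which some method, of any running time, returns a $\gamma$-forest with probability at least $1/2$ for every $T$ satisfying (\ref{eq:fg}).
\end{Definition}

These are the forests of \cite{Mossel07}: the tree $T$ is obtained from any of them by adding $\alpha-1$ edges. Below, $\Theta(\cdot)$ refers to large $n$. Its constants may depend on $f,g,\gamma$, but \emph{not on $q$}.

The function $(2\theta-1)^2/\theta^3$ increases from $0$ to $1$ on $[1/2,1]$. Let $\theta_*=0.7127\ldots$ be the point where it equals $1/2$, and let $g_*=-\log\theta_*$.

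\begin{Theorem}\label{thm:main}
Consider the $q$-state symmetric model, $2\le q\le\infty$, on trees satisfying (\ref{eq:fg}).
\begin{itemize}
\item[(a)] If $g\le g_*$, there is $C=C(f,g)$ such that for all $0<\gamma\le1/2$ and
\[
k\ge\gamma^{-C}(1+\log_qn),
\]
a $\gamma$-forest can be found with probability at least $1-\gamma$, in time polynomial in $n$ and $k$. If $q=\infty$, the output is a forest of $T$ with probability one.
\item[(b)] If $g>g_*$, there are $\gamma_0,c>0$, depending only on $g$, such that for $k\le c\log n$ the worst-case probability with which any method returns a $\gamma_0$-forest is $o(1)$, uniformly in $q$.
\end{itemize}
For every sufficiently small fixed $\gamma>0$,
\[
K(n,q,\gamma)=\begin{cases}\Theta(1+\log_qn)&\text{if }g\le g_*,\\ \Theta(\log n)&\text{if }g>g_*.\end{cases}
\]
\end{Theorem}

We next ask how many trees are unavoidable above $g_*$.

\begin{Definition}
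A character \emph{covers} the edge $e$ \emph{from} $L\subset\L(T)$ if $e$ lies on an open path between two leaves of $L$. Let $p(e,L)$ be the probability of this event, and let $p(e)=p(e,\L(T))$. Let $S(e)\subset[k]$ be the set of characters that cover $e$ from $\L(T)$.
\end{Definition}

Give all edges of a tree $B$ length $g$, delete those with $p(e)<1/2$, and let $\beta(B,g)$ be the number of classes. Define
\[
\Gamma(g)=\limsup_{b\to\infty}\ \max_{|\L(B)|=b}\ \frac{\beta(B,g)}{b}.
\]
This function is nondecreasing, so its one-sided limits $\Gamma(g-)$ and $\Gamma(g+)$ agree for all but countably many $g$.

\begin{Theorem}\label{thm:gamma}
Fix $0<f\le g$ and $0<\gamma<1$.
\begin{itemize}
\item[(a)] If $\gamma>\Gamma(g+)$, then $K(n,q,\gamma)=\Theta(1+\log_qn)$ for $2\le q\le\infty$.
\item[(b)] If $\gamma<\Gamma(g-)$, there is $\delta>0$ such that $K(n,q,\gamma)=\Theta(\log n)$ for $2\le q\le n^\delta$.
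\end{itemize}
Moreover, $\Gamma(g)=0$ if and only if $g\le g_*$, and $\Gamma(g)=1$ for $g\ge0.45$.
\end{Theorem}

Thus for $g>0.45$ and $q=n^{o(1)}$, order $\log n$ characters are needed even to guarantee a forest with $0.99n$ trees. For $q=\infty$ one can do better, because the sets of leaves sharing a letter in a single character span disjoint subtrees. At high mutation rates this one partition is asymptotically optimal in the worst case, until the number of characters becomes logarithmic.

\begin{Theorem}\label{thm:infty}
Fix $0<f\le g$ with $g\ge\log2$. Let $\theta=e^{-g}$ and
\begin{equation}\label{eq:ginf}
\gamma_\infty=1-\frac{\theta^3}{1-\theta+\theta^2}.
\end{equation}
Then $K(n,\infty,\gamma)=\Theta(1)$ for fixed $\gamma>\gamma_\infty$, and $K(n,\infty,\gamma)=\Theta(\log n)$ for fixed $0<\gamma<\gamma_\infty$.
\end{Theorem}

The next statement shows that these lower bounds are due to edge disjointness.

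\begin{Proposition}\label{prop:overlap}
Fix any $0<f\le g$ and $\gamma>0$. For large $n$ and all $2\le q\le\infty$, from $O(1+\log_qn)$ characters one can find, with probability at least $1/2$, a partition of $\L(T)$ into at most $1+\gamma n$ sets $L_j$ together with the trees $T|L_j$, not necessarily edge disjoint.
\end{Proposition}

{\bf Earlier results that we use.}
An $(\eps,M)$ distortion of $d$ is a symmetric function $\hat d$ on pairs of leaves such that $|\hat d-d|<\eps$ wherever $\hat d$ is finite, and $d>M$ wherever it is infinite. We need two results of \cite{Mossel07}.
\begin{itemize}
\item[(M1)] (Theorem 2.1 there.) From an $(\eps,M)$ distortion with $\eps<f/2$ and $M>7\eps$, one can compute in polynomial time a forest of $T$ with at most $1+Cn2^{-cM/g}$ trees, for constants $C,c>0$.
\item[(M2)] (Theorem 4.2 there.) Given $L_1,\dots,L_s\subset\L(T)$, call two of these sets adjacent if the subtrees they span share an edge, and suppose that this graph is connected. Let $L_i^+$ be the union of $L_i$ and its neighbors. Then $T|\bigcup_iL_i$ can be computed in polynomial time from the sets $L_i$ and the trees $T|L_i^+$.
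\end{itemize}
A family $\F$ of subsets of $[k]$ is \emph{$t$-intersecting} if $|S\cap S'|\ge t$ for all $S,S'\in\F$, including $S=S'$. The family $\F^\uparrow$ of all supersets of members of $\F$ is then also $t$-intersecting. Let $S$ contain each element of $[k]$ independently with probability $p$. We use two measure versions of the Erd\H{o}s--Ko--Rado theorem, valid for all $k$ (see also \cite{FT}).
\begin{itemize}
\item[(I1)] If $\F$ is $1$-intersecting and $p\le1/2$, then $\P[S\in\F]\le p$ \cite{AK}.
\item[(I2)] If $\F$ is $t$-intersecting and $p<1/2$, then $\P[S\in\F]\le(p/(1-p))^t$. This is Frankl's random walk bound \cite{Frankl}.
\end{itemize}

\section{Open clusters and covered edges}\label{sec:cover}

We begin with the origin of $g_*$.

\begin{Lemma}\label{lem:cover}
(i) Suppose that all edge lengths are at most $g_*$. If an endpoint of $e$ is within $h$ edges of a leaf, then $p(e)\ge\frac12+4^{-h-2}$.

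(ii) For $g>g_*$ there is $h$ such that, in any tree with all lengths equal to $g$, we have $p(e)<\frac12$ whenever both endpoints of $e$ are at least $h$ edges from every leaf.
\end{Lemma}

\begin{proof}
Direct the other edges away from $e=(x,y)$. Let $s_v$ be the probability that a directed open path leads from $v$ to a leaf. Then $p(e)=e^{-d(e)}s_xs_y$. We have $s_v=1$ at a leaf. If $v$ has children $v_1,v_2$, along edges that are open with probabilities $\theta_1,\theta_2$, then
\[
s_v=1-(1-\theta_1s_{v_1})(1-\theta_2s_{v_2}).
\]
When $\theta_1=\theta_2=\theta>1/2$, the positive fixed point is $s(\theta)=(2\theta-1)/\theta^2$. Put $s_*=s(\theta_*)$, so that $\theta_*s_*^2=1/2$.

In case (i), induction gives $s_v\ge s_*$ for all $v$. It follows that for either child $v_i$,
\[
s_v-s_*\ge\theta_*(1-\theta_*s_*)(s_{v_i}-s_*)=(1-\theta_*)(s_{v_i}-s_*).
\]
Applying this along the path to the nearest leaf, we get
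\[
p(e)\ge\tfrac12+\theta_*s_*(1-s_*)(1-\theta_*)^h .
\]
Now $\theta_*s_*(1-s_*)>0.09$ and $1-\theta_*>1/4$, which proves (i).

In case (ii), let $\theta=e^{-g}$. Both $s_x$ and $s_y$ are at most the probability that a branching process with offspring law ${\rm Bin}(2,\theta)$ survives for $h$ generations. As $h\to\infty$ this tends to $s=\max\{0,s(\theta)\}$, and $\theta s^2<1/2$.
\end{proof}

Although the percolation may be supercritical, most vertices lie in small clusters. Let $\xi_r(x)$ be the probability that the open cluster of the vertex $x$ contains a vertex $y$ with $\ell(x,y)=r$.

\begin{Lemma}\label{lem:radius}
There are $C_1,c_1>0$, depending only on $f$, such that $\sum_x\xi_r(x)\le C_1ne^{-c_1r}$ for all $r\ge1$.
\end{Lemma}

\begin{proof}
Let $s=\lfloor fr/4\rfloor$ and $m=4^s\le e^{fr/2}$. There is a set $Y$ of at most $2n/m$ vertices whose removal leaves components with at most $m$ vertices each. To find it, root the tree, and repeatedly put in $Y$ a lowest vertex whose subtree has more than $m$ vertices and discard that subtree.

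Suppose that $x$ lies in a component $H$ and that its cluster reaches distance $r$. Then the cluster contains either a vertex of $H$ at distance $r$ from $x$, or a vertex $y\in Y$ adjacent to $H$. There are at most $3|Y|$ adjacent pairs $(H,y)$, and each satisfies $\sum_{x\in H}e^{-f\ell(x,y)}\le2^s+me^{-fs}$. Hence
\begin{align*}
\sum_x\xi_r(x)&\le|Y|+2nme^{-fr}+3|Y|(2^s+me^{-fs})\\
&\le2n\left(4^{-s}+e^{-fr/2}+3\cdot2^{-s}+3e^{-fs}\right).\qedhere
\end{align*}
\end{proof}

The next two lemmas count classes.

\begin{Lemma}\label{lem:delete}
Deleting $j\ge1$ edges from a binary tree leaves at least $j/2$ classes.
\end{Lemma}

\begin{proof}
There are $j+1$ components. Suppose that $\alpha$ of them contain leaves. Each of these meets a deleted edge, and each of the others meets at least three. So $2j\ge\alpha+3(j+1-\alpha)$.
\end{proof}

A \emph{caterpillar} is a tree whose internal vertices form a path.

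\begin{Lemma}\label{lem:alleles}
Let $B$ have $b\ge3$ leaves and all lengths equal to $g$. Let $A(B)$ be the expected number of classes when the closed edges of one character are deleted, and define $\gamma_\infty$ by (\ref{eq:ginf}). Then $A(B)\le\gamma_\infty b+2$. If $B$ is a caterpillar, then $A(B)\ge\gamma_\infty b-2$.
\end{Lemma}

\begin{proof}
Root $B$ at a leaf. Let $y_v\le\theta$ be the probability that the edge above $v$ begins an open path down to a leaf. Thus $y_v=\theta$ at a leaf, and $y_v=\theta(y_1+y_2-y_1y_2)$ if the children of $v$ have values $y_1,y_2$. The number of classes among the $b-1$ non-root leaves is $b-1$ minus the number of internal vertices that are joined to leaves through both children. So $A(B)$ lies between $b-1-\sum y_1y_2$ and $b-\sum y_1y_2$, where the sum is over the $b-2$ internal vertices.

Put $\zeta=\theta/(1-\theta+\theta^2)$ and $\varphi(y)=\zeta(\theta-y)$. Since $\zeta(1-\theta)=\theta(1-\zeta\theta)$, expanding gives
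\[
y_1y_2=\zeta\theta^2+\varphi(y_v)-\varphi(y_1)-\varphi(y_2)+(1-\zeta\theta)(\theta-y_1)(\theta-y_2).
\]
The function $\varphi$ vanishes at the leaves, so on summing, the $\varphi$ terms telescope to a number in $[0,1]$. The last term is nonnegative, and it vanishes throughout a caterpillar rooted at one end. Since $\gamma_\infty=1-\zeta\theta^2$, both bounds follow.
\end{proof}

\section{Forests from majority-covered paths}\label{sec:alg}

Fix an integer $r\ge1$ and $0<\sigma\le1/4$. An ordered pair $(u,v)$ of distinct leaves is \emph{$(r,\sigma)$-good} if $\ell(u,v)\le r$ and
\[
p(e,L(u,r))\ge\tfrac12+2\sigma\quad\text{for every edge $e$ between $u$ and $v$.}
\]
In this section we prove the following.

\begin{Proposition}\label{prop:alg}
There is $C_2=C_2(f,g)$ with the following property. Let $W=(2^r/\sigma)^{C_2}$, and suppose that $q\ge W$ and $k\ge W(1+\log_qn)$. Suppose that the graph of $(r,\sigma)$-good pairs on $\L(T)$ has $\beta$ components. Then, with probability at least $1-2\sqrt\sigma$, a polynomial time algorithm returns a forest of $T$ with at most $\beta+\sqrt\sigma\,n$ trees. If $q=\infty$, its output is a forest of $T$ with probability one.
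\end{Proposition}

Write $R(x)=\lceil(2/f)\log(6/x)\rceil$, and define in turn
\[
\lambda=\tfrac12e^{-gr},\qquad D=2^{R(\lambda)},\qquad\mu=\min\{\lambda,\sigma/D^2\},\qquad R=R(\mu),
\]
\[
\pi=\tfrac12(1-e^{-f})e^{-16gR},\qquad\eta=\min\{\pi/8,\mu/2\}.
\]
Each of $1/\lambda,D,1/\mu,2^R,1/\pi,1/\eta$ is bounded by a power of $2^r/\sigma$, with an exponent depending only on $f$ and $g$.

Let $a(u,v)$ be the fraction of characters in which the leaves $u,v$ have the same letter. Let $\omega(u,v)\le a(u,v)$ be the fraction in which the path between them is open. Only $a$ is observed. A \emph{coincidence} occurs when two leaves in different clusters have the same letter. Let $\cal E$ be the event that no pair of leaves has more than $\eta k$ coincidences. On this event $a\le\omega+\eta$.

A split $uv|xy$ of four leaves is \emph{certified} if, in more than $2\eta k$ characters, $u$ and $v$ share one letter while $x$ and $y$ share another. On $\cal E$, one of these characters has both paths open. The paths carry different letters and are therefore disjoint. So on $\cal E$ every certified split is correct.

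\medskip
{\bf The algorithm.}
\begin{enumerate}
\item For each leaf $u$ let $N(u)=\{v:a(u,v)\ge\lambda\}$. Let $Q(u)\supset N(u)$ be the set of leaves within four steps of $u$ in the graph of pairs with $a\ge\mu$.
\item Call $u$ \emph{resolved} if $|N(u)|\le D$ and every four leaves of $Q(u)$ have a certified split. For each resolved $u$, build $T|Q(u)$ from these quartets.
\item \emph{Accept} $(u,v)$ if $u$ is resolved, $v\in N(u)\setminus\{u\}$, and every edge between $u$ and $v$ in $T|Q(u)$ has the following property: at least $(\frac12+\sigma)k$ characters give the same letter to some two leaves of $N(u)$ on opposite sides of the edge.
\item Group the accepted pairs into the connected components of the relation ``their paths share an edge''. Glue each group into a tree by (M2). Return these trees, with all remaining leaves as isolated vertices.
\end{enumerate}
If a step cannot be carried out, the algorithm returns $n$ isolated leaves. The following lemma makes Step 4 possible.

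\begin{Lemma}\label{lem:detect}
On $\cal E$, if the paths of two accepted pairs $(u,v)$ and $(x,y)$ share an edge of $T$, then $x,y\in Q(u)$.
\end{Lemma}

\begin{proof}
Let $e$ be a shared edge. It splits $Q(u)$ in the same way as one of the edges examined in Step 3 for $(u,v)$, and likewise for $Q(x)$ and $(x,y)$. The two corresponding sets of characters have at least $2\sigma k$ members in common. Discard those with a coincidence inside $N(u)$ or inside $N(x)$. There are at most $2\binom D2\eta k\le\sigma k$ of these.

In each remaining character, $e$ is covered both from $N(u)$ and from $N(x)$. So the cluster containing $e$ meets both sets. By the pigeonhole principle, there are $u'\in N(u)$ and $x'\in N(x)$, possibly equal, with $a(u',x')\ge\sigma/D^2\ge\mu$. The sequence $u,u',x',x,y$ shows that $x,y\in Q(u)$.
\end{proof}

On $\cal E$ we can therefore read from $T|Q(u)$ exactly which accepted pairs share an edge with $(u,v)$, as well as the tree on their union. This is the input required by (M2). Pairs with a common leaf share its edge, so different groups have disjoint sets of leaves. The union of the paths in a group is connected, so it is the subtree spanned by the leaves of the group. These unions are edge disjoint by construction. Hence \emph{on $\cal E$ the output is a forest of $T$, and the two leaves of each accepted pair lie in the same tree}. All steps take polynomial time.

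To count the trees, call a leaf $u$ \emph{typical} if the following hold.
\begin{itemize}
\item[(T1)] Every $v$ with $\omega(u,v)\ge\lambda/2$ has $\ell(u,v)\le R(\lambda)$. For every $w\in L(u,3R)$, every $v$ with $\omega(w,v)\ge\mu/2$ has $\ell(w,v)\le R$.
\item[(T2)] Every $v\in L(u,r)$ has $\omega(u,v)\ge\lambda$.
\item[(T3)] Every four leaves of $L(u,4R)$ have a certified split.
\item[(T4)] Every edge with $p(e,L(u,r))\ge\frac12+2\sigma$ is covered from $L(u,r)$ by at least $(\frac12+\sigma)k$ characters.
\end{itemize}

The next lemma is proved in Appendix \ref{app:dev}.

\begin{Lemma}\label{lem:dev}
If $C_2$ is large enough, then under the hypotheses of Proposition \ref{prop:alg} we have $\P[{\cal E}]\ge1-\sigma$, and each leaf is typical with probability at least $1-\sigma$. If $q=\infty$, then $\P[{\cal E}]=1$.
\end{Lemma}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
Suppose that $\cal E$ holds and $u$ is typical. Since $\eta\le\mu/2\le\lambda/2$, (T1) gives $|N(u)|\le D$ and $Q(u)\subset L(u,4R)$. By (T3), $u$ is resolved. By (T2), $L(u,r)\subset N(u)$. By (T4), every good pair $(u,v)$ is then accepted.

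Fix $n-\beta$ good pairs forming a spanning forest of the graph of good pairs. Let $X$ be the number of them whose first leaf is not typical. On $\cal E$ the output has at most $\beta+X$ trees. Since $\E X\le\sigma n$, Markov's inequality gives $\P[X>\sqrt\sigma\,n]\le\sqrt\sigma$.
\end{proof}

\section{Crossings and intersecting families}\label{sec:cross}

In this section all edges have length $g$, and $\theta=e^{-g}$. Generate $k$ characters on a tree $B$, and let $\F$ be a family of subsets of $[k]$. Let $Z(B,\F)$ be the number of classes when the edges with $S(e)\notin\F$ are deleted. Our logarithmic lower bounds all follow from the next statement.

\begin{Proposition}\label{prop:lower}
For every $g>0$ there is $c>0$ with the following property. Fix a tree $B$ with $b\ge3$ leaves, an integer $t\ge1$, and a number $z$ such that
\[
\E Z(B,\F)\ge z\quad\text{for all $k$ and all $t$-intersecting $\F$.}
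\]
Fix $0<\gamma<(z-2)/b$. Suppose that $k\le c\log n$, and that either $t=1$ or $q^{t-1}\le n^{1/40}$. Then there is a tree $T$ on $n$ leaves such that, when its leaves are labeled uniformly at random, any method returns a $\gamma$-forest with probability $o(1)$. The bound is uniform in $k$, $q$ and the method.
\end{Proposition}

The tree $T$ will consist mostly of copies of one subtree, together with a small number of pairs of copies that cross. Some of the crossings leave no trace in the data.

Let $m=\lfloor n^{1/40}\rfloor$ and $\kappa=\min\{\theta,1-\theta\}^5$, and take $c=1/(50\log(1/\kappa))$. For large $n$,
\begin{equation}\label{eq:m}
\kappa^k\ge1/m,\qquad(1-\theta)^k\ge1/m,\qquad2^k\le m .
\end{equation}
By averaging we may assume that the method is deterministic. Fix a small $\eps>0$. ``With high probability'' means with probability $1-o(1)$.

\medskip
{\bf Units and their types.}
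Distinguish a leaf $\rho$ of $B$. A \emph{unit} is built from a path $w_0,w_1,\dots,w_{m^3+m^2}$. For $1\le i\le m^3$, attach a copy of $B$, called a \emph{block}, by identifying its leaf $\rho$ with $w_i$. Attach a pendant leaf to each of the other inner vertices of the path. The last $m^2$ edges of the path form the \emph{tail}, and its last vertex is the \emph{plug}.

Generate $k$ characters on a unit. Let $J$ be the first edge of the tail that is closed in all of them. By (\ref{eq:m}), $J$ exists with probability at least $1-e^{-m}$. The part of the unit on the $w_0$ side of $J$ is its \emph{head}. For a block edge $e$, the set $S(e)$ will always be computed in the unit taken by itself.

Independently of the characters, \emph{mark} a uniformly random block edge $e$ of the unit. If $J$ exists, the \emph{type} of the unit is $(e,S(e),J)$. There are at most $2bm^3\cdot m\cdot m^2=2bm^6$ types. A type is \emph{common} if its probability is at least $m^{-7}$. Thus a unit has a common type with probability $1-O(1/m)$. For a common type $\tau$, let $\nu_\tau$ be the conditional law, given the type $\tau$, of the array of letters at the leaves of the head.

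\medskip
{\bf Crossings.}
Let $\tau=(e,S,J)$ and $\tau'=(e',S',J')$ be common types, possibly equal, with $|S\cap S'|<t$. A \emph{$(\tau,\tau')$-crossing} is built from two units. Remove $e=(x,y)$ from the first and $e'=(x',y')$ from the second. Then add two vertices $v_1,v_2$ and the five edges
\[
(x,v_1),\quad(x',v_1),\quad(v_1,v_2),\quad(v_2,y),\quad(v_2,y').
\]
The result is a binary tree. Every path that used $e$ or $e'$ now uses $(v_1,v_2)$.

For the analysis, give the two removed edges independent open or closed states as well, with the usual probabilities. Each of the two original units, marked at $e$ and $e'$ respectively, then has its own configuration of open edges. The crossing is \emph{hidden} if the following hold.
\begin{itemize}
\item[(H1)] The two original units have types $\tau$ and $\tau'$.
\item[(H2)] Among the five new edges, the open ones in character $i$ are exactly those of the path $x,v_1,v_2,y$ if $i\in S$, those of the path $x',v_1,v_2,y'$ if $i\in S'\setminus S$, and none otherwise.
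\item[(H3)] For $i\in S\cap S'$, the clusters of $x'$ and $y'$ receive the same letter.
\end{itemize}

\begin{Lemma}\label{lem:hidden}
A crossing is hidden with probability at least $m^{-16}$. Given that it is hidden, the letters at the leaves of its two heads have law $\nu_\tau\times\nu_{\tau'}$.
\end{Lemma}

\begin{proof}
Condition (H1) has probability at least $m^{-14}$. Fix edge configurations of the original units that satisfy it. The conditional probability of (H2) and (H3) depends only on $S$ and $S'$. It is at least $\kappa^kq^{-|S\cap S'|}\ge m^{-2}$, where the second factor is $1$ if $t=1$. This proves the first claim. It also shows that, given that the crossing is hidden, the two configurations are distributed as those of independent units of types $\tau$ and $\tau'$.

It remains to check that, given these configurations, the leaves receive their letters as they would in the original units. If $i\in S$, then $e$ is open, and $x,y$ are also joined in the crossing. If $i\notin S$, then the new edges at $x$ and $y$ are closed. In this case $e$ lies on no open path between leaves, so losing it does not change the partition of the leaves into clusters. The same reasoning applies to $e'$ unless $i\in S\cap S'$. In that case the cluster through $e'$ is split in two, but by (H3) both parts receive one uniform letter. Finally, no cluster contains leaves of both units.
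\end{proof}

{\bf The tree.}
Take $m^{18}$ crossings for each ordered pair $(\tau,\tau')$ as above. In total there are $O(m^{30})$ crossings, with $O(m^{33})=o(n)$ leaves. Take also $N$ ordinary units, called \emph{plain}. Identify the plug of each plain unit, and one plug of each crossing, with distinct inner vertices of a new path. Choose $N$ as large as possible subject to having at most $n$ leaves, and attach pendant leaves at further inner vertices of the path to make exactly $n$. This is $T$.

A plain unit contributes $(b-1)m^3+m^2$ leaves. So for large $n$ the number of blocks in plain units satisfies
\begin{equation}\label{eq:N}
Nm^3\ge n/b,\qquad\text{and in particular}\qquad N\ge m^{37}/b .
\end{equation}

A \emph{slot} is either the head of a plain unit of common type, or one of the two heads of a hidden crossing. Each slot has a type. Its \emph{content} is the array of labels and sequences at its leaves, indexed by their positions in the unit. By Lemma \ref{lem:hidden} and Chernoff's and Markov's inequalities, the following hold with high probability.
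\begin{itemize}
\item[(E1)] Every pair $(\tau,\tau')$ used above has at least $m$ hidden crossings.
\item[(E2)] Every common type has at least $m^2$ slots.
\item[(E3)] At most $\eps N/2$ plain units fail to have a common type.
\end{itemize}

Let $\cal H$ consist of the following information: the types of the plain units, the set of hidden crossings, the labels and sequences of all leaves outside the slots, and, for each type, the \emph{unordered} set of contents of the slots of that type. Note that $\cal H$ determines the input of the method, and hence its output.

\begin{Lemma}\label{lem:exch}
Given $\cal H$, the contents of each type are assigned to the slots of that type by a uniformly random bijection, independently for different types.
\end{Lemma}

\begin{proof}
Generate the letters of a character by drawing one for every vertex, and letting each cluster use the letter of its first vertex in a fixed order. The event that a plain unit has a given type, or that a crossing is hidden, then depends only on its marks and on the variables in its heads, their edges $J$, and the five new edges and their endpoints if present. On this event the edges $J$ are closed in all characters. So the letters in these heads depend only on the same variables, and the letters elsewhere do not depend on them.

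Now condition on all of $\cal H$ except the sets of contents. By this independence and Lemma \ref{lem:hidden}, the letter arrays of the slots are independent, with law $\nu_\tau$ for a slot of type $\tau$. The remaining labels are arranged uniformly and independently of the letters. Thus the joint law of the contents is invariant under type-preserving permutations of the slots. The contents are distinct, since their labels are, and the lemma follows.
\end{proof}

{\bf The family defined by the output.}
A block edge is \emph{used} if it separates, within its block, two leaves of $T$ that belong to that block and lie in the same tree of the output. In a crossing we read this definition in the original units. A content of type $(e,S,J)$ is \emph{active} if its edge $e$ is used. For each active content, choose two labels that witness this. A common type is \emph{popular} if it has slots and at least an $\eps$ fraction of its contents are active. Let
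\[
\F_0=\{S:\text{some type $(e,S,J)$ is popular}\}.
\]
The active contents, their witnesses and $\F_0$ are all determined by $\cal H$.

\begin{Claim}\label{cl:inter}
With high probability, either $\F_0$ is $t$-intersecting or the output is not a forest of $T$.
\end{Claim}

\begin{proof}
Condition on $\cal H$, and assume (E1) and (E2). Call two active contents \emph{linked} if their four witnesses lie in one output tree and the two witness paths share an edge of that tree. This relation is determined by $\cal H$.

In $T$, the witness paths of two active contents share an edge exactly when the contents occupy the two slots of one crossing. So if the output is a forest of $T$, then two active contents are linked exactly when they occupy one crossing. In particular, we may assume that each content is linked to at most one other, since otherwise the output is wrong for every assignment.

If $\F_0$ is not $t$-intersecting, there are popular types $\tau,\tau'$ with $|S\cap S'|<t$. Take $m$ hidden $(\tau,\tau')$-crossings, and reveal the contents of their slots one at a time. By Lemma \ref{lem:exch} and (E2), for large $n$ and whatever has been revealed so far, the first slot of the next crossing is active with probability at least $\eps/2$. Given this, the second slot is active and not linked to the first with probability at least $\eps/2$. The output is therefore a forest of $T$ with conditional probability at most $(1-\eps^2/4)^m$.
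\end{proof}

\begin{Claim}\label{cl:few}
With high probability, the plain units contain at most $6\eps n$ used edges with $S(e)\notin\F_0$.
\end{Claim}

\begin{proof}
Suppose that the marked edge of a plain unit is used and has $S(e)\notin\F_0$. Then either the unit has no common type, or its head holds an active content of an unpopular type. There are at most $N+O(m^{30})$ slots. By (E3), at most $2\eps N$ marked edges are of this kind.

Now condition on everything except the marks of the plain units. This determines the output, and the marks remain independent and uniform. For a fixed family $\F$, consider the property of being used and having $S(e)\notin\F$. By Hoeffding's inequality, its frequency among all block edges of plain units exceeds its frequency among their marked edges by more than $\eps$ with probability at most $e^{-2\eps^2N}$. By (\ref{eq:m}) there are at most $2^m$ families. So with high probability this happens for no family, and in particular not for $\F_0$. The frequency for $\F_0$ is then at most $3\eps$, and $T$ has fewer than $2n$ edges.
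\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Number the blocks of the plain units. View block $j$ by itself as a copy of $B$, with $\rho$ as a leaf, and let $Z_j(\F)$ be its value of $Z(B,\F)$. For fixed $\F$ these variables are independent and lie in $[0,b]$. By Hoeffding's inequality and a union bound over at most $2^m$ families, with high probability their average is at least $z-\eps$ for every $t$-intersecting $\F$.

Assume this and the conclusions of both claims, and suppose that the output is a forest of $T$. Then $\F_0^\uparrow$ is $t$-intersecting. Let $Y_j$ be the number of used edges of block $j$ with $S(e)\notin\F_0$.

A character that covers a block edge in the unit also covers it in the block taken by itself. So every edge with $S(e)\in\F_0$ is kept in the definition of $Z_j(\F_0^\uparrow)$. Restoring one deleted edge merges at most two classes. Hence the used edges alone divide the $b$ leaves of the block into at least $Z_j(\F_0^\uparrow)-Y_j$ classes. Leaves of the block in the same output tree are joined by used edges. Discounting $\rho$, at least $Z_j(\F_0^\uparrow)-Y_j-1$ output trees therefore have a leaf in the block. At most one of them also has a leaf outside it, since any such tree contains the edge of the block at $\rho$.

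Summing over the blocks and using (\ref{eq:N}), the number of output trees is at least
\[
\sum_j\left(Z_j(\F_0^\uparrow)-Y_j-2\right)\ \ge\ \frac{z-2-\eps}{b}\,n-6\eps n .
\]
For small $\eps$ and large $n$ this exceeds $1+\gamma n$.
\end{proof}

\section{The number of trees}\label{sec:proofs}

We now prove the three theorems. Two general bounds are checked in Appendices \ref{app:dev} and \ref{app:count}. The first is the forest theorem of \cite{Mossel07}, with constants that do not depend on $q$.

\begin{Lemma}\label{lem:base}
There is $C=C(f,g)$ such that for all $2\le q\le\infty$ and $0<\gamma\le1/2$, a $\gamma$-forest can be found in polynomial time, with probability at least $1-\gamma$, from $k\ge\gamma^{-C}\log n$ characters.
\end{Lemma}

\begin{Lemma}\label{lem:count}
For fixed $0<\gamma<1$ we have $K(n,q,\gamma)\ge(1-\gamma-o(1))\log_qn$, uniformly in $q$.
\end{Lemma}

Call a vertex $x$ \emph{wide} if $\xi_r(x)>\sigma$. By Lemma \ref{lem:radius} there are at most $C_1ne^{-c_1r}/\sigma$ wide vertices. We will use the following criterion.
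\begin{itemize}
\item[(G)] Suppose that the path between the leaves $u$ and $v$ has at most $r$ edges, contains no wide vertex, and has $p(e)\ge\frac12+3\sigma$ on every edge. Then $(u,v)$ is $(2r,\sigma)$-good.
\end{itemize}
Indeed, let $x$ be an endpoint of an edge $e$ of the path. If $e$ is covered and the cluster of $x$ does not reach distance $r$, then $e$ is covered from $L(u,2r)$. So $p(e,L(u,2r))\ge p(e)-\sigma$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $h=\lceil\log_2(6/\gamma)\rceil$ and $\sigma=4^{-h-3}$. Let $r\ge2h$ be the least integer with $(h+1)C_1e^{-c_1r}/\sigma\le\gamma/3$. Then $r=O(\log(1/\gamma))$.

Root $T$ at the midpoint of an edge. For every vertex choose a nearest leaf below it. For every branching point, including the root, pair the leaves chosen for its two children. By induction from the leaves, these $n-1$ pairs form a spanning tree on $\L(T)$.

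If the nearest leaf below a vertex is at distance at least $h$, then both its children have at least $2^{h-1}$ leaves below them. Such a vertex is thus a branching point of the subtree formed by the vertices with at least $2^{h-1}$ leaves below them. This subtree has at most $2^{1-h}n$ lowest vertices, and so at most $2^{1-h}n\le\gamma n/3$ branching points. Discard the pairs belonging to the parents of these vertices.

Each remaining path descends at most $h$ edges on either side of its top. By Lemma \ref{lem:cover}(i), all its edges have $p(e)\ge\frac12+3\sigma$. A vertex lies on at most $h+1$ of these paths, so at most $\gamma n/3$ of them contain a wide vertex. By (G), the graph of $(2r,\sigma)$-good pairs has at most $1+2\gamma n/3$ components.

Apply Proposition \ref{prop:alg} with parameters $(2r,\sigma)$. Here $W=\gamma^{-O(1)}$ and $\sqrt\sigma\le\gamma/3$, so (a) follows when $q\ge W$. When $q<W$ we have $\log n\le(\log W)\log_qn$, and (a) follows from Lemma \ref{lem:base}.

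(b) Take $h$ from Lemma \ref{lem:cover}(ii). Let $B$ be the ball of radius $H>h$ in the $3$-regular tree, so that $b=3\cdot2^{H-1}$. At least $3(2^{H-h}-1)$ of its edges have $p(e)<1/2$. By (I1), for any $1$-intersecting $\F$, each of them has $S(e)\notin\F$ with probability at least $1/2$. By Lemma \ref{lem:delete},
\[
\E Z(B,\F)\ge z:=\tfrac34\left(2^{H-h}-1\right).
\]
As $H\to\infty$ we have $(z-2)/b\to2^{-h-1}$. Proposition \ref{prop:lower} with $t=1$ gives (b) with $\gamma_0=2^{-h-2}$.

The formula for $K$ follows from (a), (b) and Lemmas \ref{lem:base} and \ref{lem:count}.
\end{proof}

Write $p_g(e)$ for the value of $p(e)$ when all lengths equal $g$. The formula $p(e)=e^{-d(e)}s_xs_y$ shows that if all lengths are at most $g$, then
\begin{equation}\label{eq:mono}
p(e)\ge e^{g'-g}\,p_{g'}(e)\qquad\text{for all }g'>g .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
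(a) Choose $g'>g$ with $\Gamma(g')<\gamma$. Choose $\sigma\le1/16$ so small that $\frac12+3\sigma\le\frac12e^{g'-g}$ and $\Gamma(g')+\sqrt\sigma<\gamma$. Delete the edges of $T$ with $p_{g'}(e)<1/2$. This leaves at most $(\Gamma(g')+o(1))n$ classes. By (\ref{eq:mono}), every remaining edge has $p(e)\ge\frac12+3\sigma$.

Walk once around the subtree spanned by each class, and pair consecutive leaves. These pairs connect each class. An edge lies on at most two of their paths, and a vertex on at most three. So at most $4n/r$ of the paths have more than $r$ edges. By (G), the graph of $(2r,\sigma)$-good pairs has at most
\[
\left(\Gamma(g')+o(1)+4/r+3C_1e^{-c_1r}/\sigma\right)n
\]
components. Take $r$ to be a large constant. The upper bound follows from Proposition \ref{prop:alg} for $q\ge W$ and from Lemma \ref{lem:base} for $q<W$. The lower bound is Lemma \ref{lem:count}.

(b) Choose $g'<g$ with $\gamma<\Gamma(g')$, and a tree $B$ with $b$ leaves such that $(\beta(B,g')-3)/b>\gamma$. By (\ref{eq:mono}), with the roles of $g$ and $g'$ exchanged, the edges with $p_{g'}(e)<1/2$ satisfy $p_g(e)\le p_0:=\frac12e^{g'-g}<\frac12$. Choose $t\ge2$ with $2b\,(p_0/(1-p_0))^t\le1$. By (I2), for any $t$-intersecting $\F$, the expected number of these edges with $S(e)\in\F$ is at most one. Hence $\E Z(B,\F)\ge\beta(B,g')-1$. Proposition \ref{prop:lower} gives the lower bound with $\delta=1/(40(t-1))$. The upper bound is Lemma \ref{lem:base}.

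It remains to check the values of $\Gamma$. For $g\le g_*$ no edge is deleted, by Lemma \ref{lem:cover}(i), so $\Gamma(g)=0$. For $g>g_*$, the balls used in the proof of Theorem \ref{thm:main}(b) and Lemma \ref{lem:delete} give $\Gamma(g)>0$. In a caterpillar, the probability $y$ that a directed edge of the central path begins an open path to a leaf obeys the recursion $y\mapsto\theta(\theta+y-\theta y)$. This is a contraction with fixed point $\bar y=\theta^2/(1-\theta+\theta^2)$. So for pendant edges far from both ends, $p(e)$ tends to $\theta(1-(1-\bar y)^2)$. At $g=0.45$ this equals $0.496\ldots<1/2$. All but boundedly many leaves are then isolated, so $\Gamma(0.45)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infty}]
Let $\gamma<\gamma_\infty$, let $B$ be a caterpillar with $b$ leaves and all lengths $g$, and let $\F$ be $1$-intersecting. Let $O(e)\supset S(e)$ be the set of characters in which $e$ is open. If $S(e)\in\F$, then $O(e)\in\F^\uparrow$. The latter events are independent for different edges. Since $\theta\le1/2$, each has probability at most $\theta$ by (I1). So the kept edges are stochastically dominated by the open edges of one character, and Lemma \ref{lem:alleles} gives
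\[
\E Z(B,\F)\ge A(B)\ge\gamma_\infty b-2 .
\]
For large $b$, Proposition \ref{prop:lower} gives the lower bound. The matching upper bound is Lemma \ref{lem:base}.

Now let $\gamma>\gamma_\infty$. Partition the leaves according to their letters in the first character. Since $q=\infty$, the parts span disjoint subtrees. By Lemma \ref{lem:alleles} and monotonicity in the edge lengths, their expected number is at most $\gamma_\infty n+2$. Changing the state of one edge changes this number by at most one. By the bounded differences inequality it is at most $\gamma_\infty n+o(n)$ with high probability.

Certify splits as in Section \ref{sec:alg}, with $\eta=0$. Almost surely all certified splits are correct. Return the tree of each part in which every four leaves have a certified split, and break the other parts into isolated leaves. This is a forest of $T$. If the part of $u$ is broken, then for every $r$, either the cluster of $u$ in the first character reaches distance $r$, or some four leaves of $L(u,r)$ have no certified split. So the expected number of leaves in broken parts is at most
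\[
C_1ne^{-c_1r}+n\,2^{4r}\left(1-(1-e^{-f})e^{-4gr}\right)^k .
\]
Choosing first $r$ and then $k$ to be large constants makes this at most $(\gamma-\gamma_\infty)n/8$. Markov's inequality completes the proof.
\end{proof}

\appendix

\section{Large deviations for agreement counts}\label{app:dev}

We use Hoeffding's inequality and the bound $\P[{\rm Bin}(k,p)\ge yk]\le(ep/y)^{yk}$.

\begin{proof}[Proof of Lemma \ref{lem:dev}]
A given pair has a coincidence in a given character with probability at most $1/q$. So $\cal E$ holds almost surely if $q=\infty$. Otherwise, for large $C_2$ we have $q\ge W\ge(e/\eta)^2$, and
\[
\P[{\cal E}^c]\le n^2\left(\frac e{\eta q}\right)^{\eta k}\le n^2q^{-\eta k/2}\le n^{2-\eta W/2}\,2^{-\eta W/2}\le\sigma .
\]

Let $x\in\{\lambda,\mu\}$. If $j=\ell(w,v)>R(x)$, then
\[
\P[\omega(w,v)\ge x/2]\le\left(2e\cdot e^{-fj}/x\right)^{xk/2}\le e^{-fjxk/4}.
\]
There are at most $2^j$ leaves at distance $j$ from $w$. So the sum of these probabilities over $v$ is at most $4e^{-fxk/4}$, provided that $e^{-fxk/4}\le1/4$. This bounds the failure of (T1).

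In (T2), each $\omega(u,v)$ has mean at least $2\lambda$. In (T3), consider the true split of four leaves. Its two paths have at most $16R$ edges in total. A character supports the split if both paths are open, a fixed edge between them is closed, and their letters differ. This has probability at least $\pi\ge8\eta$. In (T4), at most $2^r$ edges are involved. Altogether, $u$ fails to be typical with probability at most
\[
4e^{-f\lambda k/4}+2^{3R+2}e^{-f\mu k/4}+2^re^{-2\lambda^2k}+2^{16R}e^{-\pi^2k}+2^re^{-2\sigma^2k}.
\]
Since $k\ge(2^r/\sigma)^{C_2}$, this is at most $\sigma$ for large $C_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:base}]
The estimator $\hat\theta(u,v)=(a(u,v)-1/q)/(1-1/q)$ is an average of $k$ independent variables in $[-1,1]$ with mean $e^{-d(u,v)}$. Put $\hat d=-\log\hat\theta$ where $\hat\theta\ge e^{-M}/2$, and $\hat d=\infty$ elsewhere. There is $c'=c'(f)>0$ such that $\hat d$ is an $(f/3,M)$ distortion whenever all the $\hat\theta(u,v)$ are within $c'e^{-M}$ of their means. By Hoeffding's inequality, $O(e^{2M}\log(n/\gamma))$ characters ensure this with probability $1-\gamma$, for every $q$. Now apply (M1) with a suitable $M=O(\log(1/\gamma))$.
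\end{proof}

\section{The counting bound}\label{app:count}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We may assume that $q<\infty$. Fix a tree on $n$ leaves, label it uniformly at random, and let $\alpha=\lfloor1+\gamma n\rfloor$. A given labeled forest with at most $\alpha$ trees is correct for at most $4^n\cdot\alpha!\cdot2^n$ of the $n!$ labelings. Indeed, such a labeling is specified by three choices: the set of edges spanned by the forest, a matching of the resulting classes to the trees, and an isomorphism for each tree. The classes are determined by the first choice because edge-disjoint spanned subtrees of a binary tree are vertex disjoint. For the last choice, a binary tree with $s$ leaves has at most $2^s$ automorphisms.

A deterministic method has at most $q^{nk}$ possible outputs. So it succeeds with probability at most $q^{nk}8^n\alpha!/n!\le q^{nk}8^n/(n-\alpha)!$. By averaging, the same holds for randomized methods. This is at least $1/2$ only if $k\log q\ge(1-\gamma-o(1))\log n$.
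\end{proof}

\section{A variant without edge disjointness}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
We may assume that $\gamma\le1/2$. Let $s=\lceil4/\gamma\rceil$, $r=\lceil16s/\gamma\rceil$ and $\sigma=(\gamma/4)^2$, and take $W$ from Proposition \ref{prop:alg}. If $q<W$, use Lemma \ref{lem:base}. Otherwise run Steps 1 and 2 of the algorithm. As long as some resolved $u$ has at least $s$ unassigned leaves in $Q(u)$, make these leaves a new set, and read its tree from $T|Q(u)$. This creates at most $\gamma n/4$ sets, and on $\cal E$ all their trees are correct. The leaves left over become singletons.

To count them, cut a walk around $T$ into at most $4n/r+1$ stretches of at most $r$ edges each. Suppose that $\cal E$ holds and a stretch visits a typical leaf $u$. Then $u$ is resolved and all leaves of the stretch lie in $L(u,r)\subset Q(u)$, so fewer than $s$ of them are left over. By Lemma \ref{lem:dev} and Markov's inequality, with probability at least $1-2\sqrt\sigma\ge1/2$ the event $\cal E$ holds and at most $\gamma n/4$ leaves are not typical. The total number of sets is then at most $3\gamma n/4+s$, which is at most $\gamma n$ for large $n$.
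\end{proof}

\end{document}
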